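# Quadratic equations on a box with a well-conditioned Jacobian: an interior method below condition number 5 and hardness at a constant condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems of quadratic equations on a bounded box, under the assumption that the singular values of the Jacobian lie in $[1,\kappa]$ throughout the box. Such a system has at most one solution in the box, and we ask whether it can be computed when it exists. The main result is that, for an absolute constant $\kappa=\kappa_0$, no polynomial-time algorithm can do so unless $\mathrm{NP}=\mathrm{RP}$. This holds for square systems on a cube, with a symmetric Jacobian and a solution far from the boundary, and even if only a fixed relative accuracy is required. For $\kappa<3$, every stationary point of the least-squares problem is the solution, and the constant 3 is sharp. For each fixed $\kappa<5$, we give a strictly interior method that converges to the solution from every interior point, at a dimension-free linear rate and eventually quadratically, without strict complementarity. The range between 5 and $\kappa_0$ is left open.

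**Key words:** bound constraint; quadratic equations; interior method; minimum-scaling; computational complexity

## 1 Introduction

This paper concerns the bound-constrained system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l\le x\le u\}.\tag{1.1}$$

The bounds are finite with $l_i<u_i$, and the components of $F:\mathbf R^n\to\mathbf R^m$ are polynomials of degree at most two. The case of main interest is $m=n$, although the convergence results allow $m\ge n$.

Bellavia, Macconi and Morini [2] adapted the affine scaling of Coleman and Li [3] to smooth systems with bounds, and Zhu [4] combined it with interior backtracking. Sun and Zhu [1] then used the minimum-scaling of Kanzow and Klug [5], with the aim of obtaining global convergence without a nondegeneracy assumption. The global conclusion sought in these papers is stationarity for the problem of minimizing $\|F\|^2$ over $\Omega$. If the Jacobian is nonsingular, an interior stationary point solves (1.1), but a stationary point on the boundary need not.

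We ask whether a better method could close this gap under very favourable hypotheses. Suppose that $F$ is quadratic and that the singular values of $F'(x)$ lie in $[1,\kappa]$ for all $x\in\Omega$. A solution $x_*$ is then unique, and

$$\|x-x_*\|\le\|F(x)\|\le\kappa\|x-x_*\|\qquad\text{for all }x\in\Omega .$$

Thus there are no singular points, no competing solutions, and no points of small residual far from the solution. For solvable systems of this kind we prove the following.

* If $\kappa<3$, stationarity is enough: the minimum-scaled gradient vanishes only at $x_*$. This can fail for every $\kappa>3$ (Theorem 3.1).
* If $\kappa<5$, an interior method finds $x_*$ in spite of any local minimizers (Theorem 3.2). Its new feature is that the Jacobian is evaluated one third of the way from the centre of the box to the iterate. For deterministic methods using values of $F$ and $F'$, and for $m=n+1$, no dimension-free bound is possible above 5 (Theorem 3.3).
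* For an absolute constant $\kappa_0$, square systems on the cube cannot be solved in polynomial time, even to a fixed relative accuracy, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems 4.1 and 4.2).

The last statement is the main result. It covers every algorithm, including those that read the coefficients of $F$ or leave the box. The hard maps are gradients of cubic polynomials.

Ahmadi and Zhang [6] and Ahmadi and Hall [7] proved hardness for exact and approximate critical points of cubics, with no restriction on the conditioning. The usual reductions to quadratic equations cannot respect such a restriction, since already the equation $x^2=x$ is singular midway between its roots. The closest result we know under uniform nonsingularity is due to Su, Zhang and Zhao [8]. They show that a deterministic method can need exponentially many queries to locate the unique stationary point of a uniformly nondegenerate function in a ball. No such bound holds for quadratic maps, which are determined by $n+1$ evaluations of $(F,F')$. On the positive side, Dvijotham, Low and Chertkov [9] solve the quadratic power flow equations on domains of monotonicity. Zhang, Sojoudi and Lavaei [10] give a sharp threshold for spurious minimizers in rank-one matrix recovery, which is similar in spirit to Theorem 3.1.

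Our reduction uses a probabilistically checkable proof in which every single bit has its own test. This idea belongs to the theory of relaxed locally correctable codes of Gur, Ramnarayan and Rothblum [11] and Chiesa, Gur and Shinkar [12]. We derive the version we need by the standard techniques of [13–16], and claim no novelty for them. The new step is Lemma 4.5, which turns these tests into a lower bound on the least singular value of a Jacobian at every point of a box.

Section 2 presents the interior method, Section 3 analyses its convergence, and Section 4 proves the hardness result.

## 2 Algorithms

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the projection onto $\Omega$, and $\bar x=(l+u)/2$ for the centre of the box. The least-squares problem associated with (1.1) is

$$\min\ f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\Omega,\tag{2.1}$$

with gradient $g(x)=F'(x)^TF(x)$. Its first-order conditions can be written as $D(x)g(x)=0$, where $D(x)=\mathrm{diag}(d_i(x))$ is the minimum-scaling [1, 5]:

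$$d_i(x)=\min\{x_i-l_i+\gamma\max(0,-g_i),\ u_i-x_i+\gamma\max(0,g_i)\},\qquad\gamma>0.\tag{2.2}$$

**Assumption 1** The components of $F$ are polynomials of degree at most two, and

$$\|h\|\le\|F'(x)h\|\le\kappa\|h\|\qquad\text{for all }x\in\Omega,\ h\in\mathbf R^n.\tag{2.3}$$

The lower constant 1 is a normalization. The algorithm below is unchanged when $F$ is multiplied by a positive number.

In place of $g$ we use the vector field

$$v(x)=F'\Big(\frac{x+2\bar x}{3}\Big)^TF(x).\tag{2.4}$$

A step along $-v$ may increase $f$, and this is what allows the method to leave a local minimizer. Strict feasibility is kept by projecting and then stepping back, as in [5]:

$$\mathcal B(x,p)=x+\alpha\,\big(P(x+p)-x\big),\qquad\alpha=\max\{\tfrac12,\,1-\|p\|\}.\tag{2.5}$$

If $x\in\mathrm{int}(\Omega)$, then $\mathcal B(x,p)\in\mathrm{int}(\Omega)$, because $\alpha<1$ unless $p=0$.

**Algorithm 2.1**

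**Initialization step** Take a bound $\kappa<5$ for which (2.3) holds, and put $\eta=(25-\kappa^2)/(24\kappa^2)$. Choose any $x_0\in\mathrm{int}(\Omega)$ and set $k=0$.

**Main step**

(1) If $F(x_k)=0$, stop.

(2) Let $p_k^N$ minimize $\|F(x_k)+F'(x_k)p\|$ over $\mathbf R^n$, and put $z_k=\mathcal B(x_k,p_k^N)$. If $\|F(z_k)\|\le\|F(x_k)\|/10$, set $x_{k+1}=z_k$ and go to step 4.

(3) Set

$$p_k=-\eta\,\frac{\|F(x_k)\|^2}{\|v(x_k)\|^2}\,v(x_k),\qquad x_{k+1}=\mathcal B(x_k,p_k).$$

(4) Increase $k$ by one and return to step 1.

The step length in step 3 is of Polyak's type [17].

## 3 Global convergence analysis

**Assumption 2** Problem (1.1) has a solution $x_*$, which may lie on the boundary of $\Omega$.

The identity in the first lemma is classical. It is used, for example, in the quadratic case of the Jacobian conjecture [18].

**Lemma 3.1** Under Assumption 1, all $x,y\in\Omega$ satisfy

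$$F(x)-F(y)=F'\Big(\frac{x+y}2\Big)(x-y),\qquad\|x-y\|\le\|F(x)-F(y)\|\le\kappa\|x-y\|.\tag{3.1}$$

**Proof** Since $F'$ is affine, the midpoint rule is exact for $\int_0^1F'(y+t(x-y))(x-y)\,dt$. The inequalities follow from (2.3). □

**Lemma 3.2** Under Assumptions 1 and 2, every $x\in\Omega$ satisfies

$$g(x)^T(x-x_*)\ge\frac{9-\kappa^2}{8}\,\|x-x_*\|^2,\tag{3.2}$$

$$v(x)^T(x-x_*)\ge\frac{25-\kappa^2}{24}\,\|x-x_*\|^2.\tag{3.3}$$

**Proof** Put $h=x-x_*$, $z=(x+x_*)/2$ and $a=F(x)=F'(z)h$. For $b=F'(x)h$ we have

$$2a+b=3F'\Big(\frac{2z+x}3\Big)h,\qquad 2a-b=F'(x_*)h.$$

Hence $8a^Tb=\|2a+b\|^2-\|2a-b\|^2\ge(9-\kappa^2)\|h\|^2$, which is (3.2).

Next let $y=(x+2\bar x)/3$ and $b=F'(y)h$. The point $3y-2z=2\bar x-x_*$ is the reflection of $x_*$ in the centre, so it lies in $\Omega$. We have

$$3b+2a=5F'\Big(\frac{3y+2z}5\Big)h,\qquad 3b-2a=F'(2\bar x-x_*)h.$$

Hence $24a^Tb=\|3b+2a\|^2-\|3b-2a\|^2\ge(25-\kappa^2)\|h\|^2$, which is (3.3). □

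**Theorem 3.1** (a) Let Assumptions 1 and 2 hold with $\kappa<3$, and put $\sigma=(9-\kappa^2)/8$. Then

$$\|x-x_*\|^2\le\frac2\sigma\max\Big\{1,\frac1{2\sigma\gamma}\Big\}\,\|D(x)g(x)\|_1\qquad\text{for all }x\in\Omega.\tag{3.4}$$

In particular, every sequence in $\Omega$ with $\|D(x_k)^{1/2}g(x_k)\|\to0$ converges to $x_*$.

(b) For every $\kappa>3$ there is a system with $m=n=2$ that satisfies Assumptions 1 and 2 and for which (2.1) has a strict local minimizer with $f>0$.

**Proof** (a) Let $h=x-x_*$. For an index with $g_i\ne0$, let $\delta_i$ be the distance from $x_i$ to the bound towards which $-g_i$ points. Then $g_ih_i\le|g_i|\delta_i$ and $d_i\ge\min\{\delta_i,\gamma|g_i|\}$. If $\delta_i\le\gamma|g_i|$, this gives $g_ih_i\le d_i|g_i|$. Otherwise

$$g_ih_i\le\frac{g_i^2}{2\sigma}+\frac\sigma2h_i^2\le\frac{d_i|g_i|}{2\sigma\gamma}+\frac\sigma2h_i^2.$$

Summing over $i$ and using (3.2) proves (3.4). The last assertion follows because $0\le d_i\le u_i-l_i$.

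(b) Choose $K>\sqrt8$ and $\delta>0$ with $(1+\delta)^2+K^2\le\kappa^2$, and let

$$F(x)=\Big(\tfrac12(x_1^2-x_2^2+K^2-1),\ x_1x_2-K\Big),\qquad\Omega=[1,1+\delta]\times[-K,K].$$

Both singular values of $F'(x)$ equal $\|x\|\in[1,\kappa]$, and $F(1,K)=0$. On the side $x_1=1$,

$$g(1,t)=\tfrac12\big((t-K)^2,\ (t-K)(t^2+Kt+2)\big).$$

Let $t_-=-(K+\sqrt{K^2-8})/2\in(-K,0)$. At $(1,t_-)$ we have $g_1>0$, $g_2=0$ and $\partial g_2/\partial x_2>0$. So this point is a strict local minimizer, and it is not the solution. □

For $K=3$ and $\delta=1$, the example has $\kappa=\sqrt{13}$, solution $(1,3)$ and local minimizer $(1,-2)$. It is covered by the next theorem.

**Theorem 3.2** Let Assumptions 1 and 2 hold with $\kappa<5$. Then Algorithm 2.1 is well defined, its iterates lie in $\mathrm{int}(\Omega)$, and

$$\|x_{k+1}-x_*\|^2\le\Big(1-\frac{\eta^2}{2\kappa^2}\Big)\|x_k-x_*\|^2.\tag{3.5}$$

Either it stops at $x_*$, or $x_k\to x_*$ Q-quadratically.

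**Proof** Write $h=x_k-x_*\ne0$, $F_k=F(x_k)$ and $v_k=v(x_k)$. By (3.1) and (3.3),

$$v_k^Th\ge\eta\kappa^2\|h\|^2\ge\eta\|F_k\|^2>0,$$

so $v_k\neq0$. Since $\|v_k\|\le\kappa\|F_k\|$ and $\|F_k\|\ge\|h\|$, the step $p_k$ satisfies

$$\|h+p_k\|^2\le\|h\|^2-\eta^2\frac{\|F_k\|^4}{\|v_k\|^2}\le\Big(1-\frac{\eta^2}{\kappa^2}\Big)\|h\|^2.$$

Projection does not increase the distance to $x_*$. Convexity of the squared norm and $\alpha\ge1/2$ therefore give (3.5) when step 3 is used.

If $z_k$ is accepted, then $\|z_k-x_*\|\le\|F(z_k)\|\le\kappa\|h\|/10\le\|h\|/2$. This also gives (3.5), because $\eta\le1\le\kappa$.

Let $L$ be a Lipschitz constant of $F'$. The pseudoinverse of $F'(x_k)$ is a left inverse of norm at most 1. Hence $\|p_k^N\|\le\kappa\|h\|$ and

$$\|h+p_k^N\|\le\|F'(x_k)h-F_k\|\le\tfrac L2\|h\|^2.$$

As $1-\alpha\le\|p_k^N\|$ in (2.5), we get $\|z_k-x_*\|\le(\kappa+L/2)\|h\|^2$. By (3.1), $z_k$ is accepted once $\|h\|$ is small, which proves the quadratic rate. □

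Thus a residual $\|F(x_k)\|\le\varepsilon$ is reached as soon as $k\ge4\kappa^2\eta^{-2}\ln(\kappa\|u-l\|/\varepsilon)$. The proof of (3.5) applies at every point of $\Omega$, so errors from rounding the iterates accumulate only as a geometric series. For rational data and fixed $\kappa<5$, the problem is therefore solvable in time polynomial in the input length and $\log(1/\varepsilon)$.

**Theorem 3.3** Let $\kappa>5$, $\Omega=[-1,1]^n$, $m=n+1$ and $k\le(1-(5/\kappa)^{2/3})\,n$. Consider a deterministic method that generates points $x_1,\dots,x_k$, each from the values of $F$ and $F'$ at the preceding ones. There is a system satisfying Assumptions 1 and 2 on which $\|F(x_j)\|\ge\|F(0)\|>0$ for all $j\le k$.

**Proof** Put $a=\sqrt{5/3}$ and $b=\sqrt{5/2}$, and run the method on the affine map $F^0(x)=(ax,-b\sqrt n)$. Let $w$ be a vertex of the polytope $\Omega\cap\{x_1,\dots,x_k\}^\perp$. At least $n-k$ of its coordinates are $\pm1$. Define

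$$t(x)=\frac{w^Tx}{\|w\|^2},\qquad F(x)=\big(a(x-t(x)^2w),\ b\sqrt n\,(t(x)^2-1)\big).$$

Then $F(w)=0$. At each $x_j$, the values of $F$ and $F'$ are those of $F^0$ and its Jacobian. So the method generates the same points on $F$, and $\|F(x_j)\|\ge b\sqrt n=\|F(0)\|$.

The squared singular values of $F'(x)$ are $a^2$ and

$$a^2(1-2t)^2+4b^2t^2\,n/\|w\|^2,\qquad t=t(x).$$

Since $a^{-2}+b^{-2}=1$ and $\|w\|^2\le n$, this expression is at least $((1-2t)+2t)^2=1$ by the Cauchy–Schwarz inequality. With $T=n/(n-k)$, both $|t|$ and $n/\|w\|^2$ are at most $T$ on $\Omega$. So the expression is at most $25T^3\le\kappa^2$. □

## 4 Complexity analysis

We use three published results.

**Low-degree test** [13]. There are absolute constants $0<\delta_0\le1/16$ and $C_0$ with the following property. Let $\mathbf F$ be a finite field with $|\mathbf F|\ge C_0d^3$, and let $z:\mathbf F^e\to\mathbf F$. For each $p,p'\in\mathbf F^e$, let $z_{p,p'}$ be a univariate polynomial of degree at most $d$. Suppose that $z_{p,p'}(\lambda)\ne z(p+\lambda p')$ with probability less than $\delta_0$ for uniform $p,p',\lambda$. Then $z$ agrees with a polynomial of total degree at most $d$ on at least $7/8$ of the points.

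**Linearity test** [19]. Let $V$ be a finite vector space over $\mathbf F_2$, and let $z:V\to\mathbf F_2$. If $z(\varphi)\neq z(\varphi+\psi)+z(\psi)$ with probability at most $\delta$ for uniform $\varphi,\psi$, then $z$ differs from a linear map on at most a fraction $\delta$ of $V$.

**Isolation** [20]. There is a randomized polynomial-time map from Boolean formulas to circuits with the following property. An unsatisfiable formula always gives a circuit that accepts no input. A satisfiable formula gives, with at least inverse polynomial probability, a circuit that accepts exactly one input.

**Definition 4.1** Let $S\subseteq\{0,1\}^k$, possibly empty. A *word* is a finite family $z=(z_i)$ of *symbols*, each a binary string of prescribed length. A *test* reads at most $q$ fixed symbols and accepts or rejects according to a Boolean circuit.

A $(q,\rho)$-*checkable encoding* of $S$ consists of a word $E(a)$ for each $a\in S$ and, for each index $i$, a list $\mathcal T_i$ of $2^r$ tests that all read $z_i$. Two conditions are required.

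(i) Each word $E(a)$ passes all tests.

(ii) Each word $z$ has a *decoding* $a\in S\cup\{\bot\}$ such that, whenever $a=\bot$ or $z_i\ne E(a)_i$, at least a fraction $\rho$ of $\mathcal T_i$ rejects $z$.

The *width* is the largest size of a test circuit, counting its inputs. The encoding is *systematic* if each bit $a_j$ appears in $E(a)$ as a designated one-bit symbol.

To construct an encoding means to write down its lists. We describe $\mathcal T_i$ as a procedure that uses $r$ fair coins. Unused coins can be added, so the lists can always be given equal length. In Lemmas 4.1, 4.2 and 4.4, $q$ and $\rho>0$ are absolute constants.

**Lemma 4.1** Let $S$ be the set of inputs accepted by a circuit of size $s\ge4$. A systematic $(q,\rho)$-checkable encoding of $S$, with $O(\log s)$ coins and width $(\log s)^{O(1)}$, can be constructed in time $s^{O(1)}$.

**Proof** Put

$$\ell=\lceil\log_2s\rceil,\qquad\nu=\lceil\log s/\log\ell\rceil,\qquad M=3\nu+3,\qquad d=2M\ell .$$

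Let $\mathbf F$ be the smallest field of characteristic two with at least $\max\{C_0,8\}d^4$ elements. Then $|\mathbf F|^{M+1}=s^{O(1)}$. Fix $H\subset\mathbf F$ with $|H|=\ell$ and $0,1\in H$, and let $Z(t)=\prod_{b\in H}(t-b)$.

*A polynomial for each $a\in S$.* Introduce a variable for each input and gate of the circuit, indexed by points of $H^\nu$, and force unused variables to be 0. This gives a system of three-literal clauses whose satisfying assignments correspond bijectively to $S$. Represent a clause by the point $w=(w^1,w^2,w^3,b_1,b_2,b_3)\in H^M$, meaning that variable $w^j$ equals $b_j$ for some $j\le 3$. Include the clauses $(w^1,w^1,w^1,0,1,1)$, which force Boolean values.

Let $\chi$ be the polynomial of degree less than $\ell$ in each variable that equals the indicator of the clause set on $H^M$. For a polynomial $A$ in $\nu$ variables put

$$R_A(w)=\chi(w)\prod_{j=1}^3\big(A(w^j)-b_j\big).$$

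It vanishes on $H^M$ exactly when the restriction of $A$ to $H^\nu$ is a satisfying assignment. Write $w_1,\dots,w_M$ for the scalar coordinates of $w$. Successive division by $Z(w_1),\dots,Z(w_M)$ shows that $R_A$ vanishes on $H^M$ exactly when

$$R_A=\sum_{j=1}^MZ(w_j)\,Q_j,\qquad\deg_{w_i}Q_j<\ell\ \text{ for }i<j,\tag{4.1}$$

for some polynomials $Q_j$, and that one can take $\deg Q_j\le\deg R_A$. The $Q_j$ are unique. Indeed, in a representation (4.1) of zero, comparing degrees in $w_1$ gives $Q_1=0$, comparing degrees in $w_2$ then gives $Q_2=0$, and so on.

Fix distinct $t_0,\dots,t_M\in\mathbf F$. For $a\in S$, let $A$ interpolate the corresponding assignment with degree less than $\ell$ in each variable. Let $U_a(t,w)$ be the polynomial of degree at most $M$ in $t$ with

$$U_a(t_0,w)=A(w^1),\qquad U_a(t_j,w)=Q_j(w)\quad(1\le j\le M).$$

Its total degree is at most $M+2M(\ell-1)\le d$.

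Conversely, a polynomial $U$ of total degree at most $d$ equals some $U_a$ exactly when the following conditions hold:

* its degree in $t$ is at most $M$;
* $U(t_0,\cdot)$ depends only on $w^1$ and has degree less than $\ell$ in each variable;
* (4.1) holds for $A=U(t_0,\cdot,0)$ and $Q_j=U(t_j,\cdot)$.

These conditions say that certain polynomials in $w$, of degree at most $4d$, vanish identically. For a degree restriction, these are the forbidden coefficients with respect to the variable concerned.

Their values at $w$ can be computed by a circuit of size $d^{O(1)}$, with $\chi(w)$ built in, from at most $d^3$ values of $U$. It suffices to use the three points $(t_0,w^j,0)$ and $d+1$ points on each axis-parallel line through each $(t_j,w)$. Let $\Gamma_w:\mathbf F\to\mathbf F^{M+1}$ be a polynomial curve of degree at most $d^3$ that passes through these points at known parameter values.

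*The encoding.* The symbols of $E(a)$ are the bits of $a$, the values $U_a(p)$, the polynomials $\lambda\mapsto U_a(p+\lambda p')$ of degree at most $d$, and the polynomials $U_a\circ\Gamma_w$ of degree at most $d^4$. In an arbitrary word, denote the last three kinds by $z(p)$, $z_{p,p'}$ and $z_w$.

Each symbol has its own check.

* For $z(p)$, choose $p'$ and $\lambda$ at random, and verify that $z_{p,p'}(0)=z(p)$ and $z_{p,p'}(\lambda)=z(p+\lambda p')$.
* For a line or curve symbol, choose a random parameter, compare the value of the symbol there with the corresponding point symbol, and check that point symbol.
* For a bit of $a$, compare it with the point symbol that should equal it, and check that point symbol.

The *common check* first checks a random point symbol. It then chooses a random $w\in\mathbf F^M$, checks $z_w$, and verifies the three conditions above at $w$, using the values supplied by $z_w$. The procedure $\mathcal T_i$ runs the common check and the check of symbol $i$. Property (i) and the bounds on queries, coins, width and time follow from the construction.

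*Property* (ii). If the check of a random point rejects with probability at least $\delta_0$, decode to $\bot$. Otherwise, by the low-degree test, $z(\cdot)$ agrees on at least $7/8$ of the points with a polynomial $U$ of degree at most $d$.

Suppose that $z(p)\ne U(p)$. Its check can accept only if $z_{p,p'}$ differs from the restriction of $U$ to the line. Moreover, either these two polynomials agree at $\lambda$, or $z$ and $U$ differ at $p+\lambda p'$. This point is uniform when $\lambda\neq0$. So the check accepts with probability at most $(d+1)/|\mathbf F|+1/8\le1/2$.

A line or curve symbol that differs from the restriction of $U$ differs from it at half the parameters or more. Hence any symbol that disagrees with $U$ is rejected by its own check with probability at least $1/4$.

If $U=U_a$ for some $a\in S$, decode to $a$. If not, one of the three conditions fails for $U$ at half the points $w$ or more. For such $w$, either $z_w\ne U\circ\Gamma_w$ or the verification fails. The common check therefore rejects with probability at least $1/8$, and we decode to $\bot$. □

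**Lemma 4.2** Let $S\subseteq\{0,1\}^k$ be accepted by a circuit of size $s$. A systematic $(q,\rho)$-checkable encoding of $S$, with one-bit symbols and $O(2^k)$ coins, can be constructed in time $s^{O(1)}2^{O(2^k)}$.

**Proof** If $S$ is empty, take $k$ symbols and let every test reject. Otherwise use the long code [16]: $E(a)$ has the symbol $\varphi(a)$ for each function $\varphi:S\to\mathbf F_2$. The coordinate functions make it systematic.

For a word $z$, write $\tilde z(\varphi)=z(\varphi+\psi)+z(\psi)$, with a fresh random $\psi$ at each use. The procedure for the index $\varphi_0$ chooses random $\varphi,\varphi'$ and verifies

$$z(\varphi)=\tilde z(\varphi),\qquad\tilde z(1)=1,\qquad\tilde z(\varphi\varphi')=\tilde z(\varphi)\tilde z(\varphi'),\qquad z(\varphi_0)=\tilde z(\varphi_0).$$

If the first equation fails with probability more than $0.01$, decode to $\bot$. Otherwise the linearity test gives a linear map $\Lambda$ such that, for every $\varphi$, $\tilde z(\varphi)=\Lambda(\varphi)$ with probability at least $0.98$.

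A nonzero bilinear form over $\mathbf F_2$ is nonzero on at least a quarter of all pairs. So if $\Lambda(1)\ne1$, or if $\Lambda$ is not multiplicative, every procedure rejects with probability at least $0.25-0.06$, and we decode to $\bot$.

In the remaining case, some point indicator $1_a$ has $\Lambda(1_a)=1$, and then $\Lambda(\varphi)=\Lambda(\varphi1_a)=\varphi(a)$ for all $\varphi$. Decode to $a$. The last equation rejects a wrong symbol with probability at least $0.98$. □

The next lemma composes encodings. Fix a polynomial-time binary code $\mathrm{Enc}$ of relative distance at least $1/4$, whose lengths are polynomially bounded powers of two. A Reed–Solomon code concatenated with the Hadamard code will do.

**Lemma 4.3** Let an outer $(q,\rho)$-checkable encoding of $S$ have $r$ coins and width $s$. For each index $i$, let $\tau_i$ be the test that reads $z_i$ and always accepts. For each test $\tau$ that occurs in a list or is some $\tau_i$, put

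$$S_\tau=\big\{(z_i,\mathrm{Enc}(z_i))_{i\text{ read by }\tau}\ \big|\ \tau\text{ accepts these symbols}\big\}.$$

This set is accepted by a circuit of size $s^{O(1)}$. Suppose that each $S_\tau$ has a given inner systematic $(q',\rho')$-checkable encoding, with at most $r'$ coins and width at most $s'$.

Then $S$ has an $(O(1),\rho\rho'/4)$-checkable encoding whose symbols are those of the inner encodings. It has $O(r+r'+\log s)$ coins and width $O(s')$, and it can be constructed in time polynomial in the size of the given encodings. The constants depend only on $q$ and $q'$.

**Proof** Identify an element of $S_\tau$ with its tuple of outer symbols. Encode $a$ by the inner encodings of the tuples $E(a)|_\tau$, one for each $\tau$.

The procedure $\mathrm{Agree}(\tau)$ does the following for each index $i$ read by $\tau$. It chooses a random position of $\mathrm{Enc}(z_i)$ and compares the designated bits for that position in the inner words of $\tau$ and $\tau_i$. It also runs the inner procedures for these two bits.

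The new procedure for a symbol in the inner word of $\tau$ has three parts. It runs the inner procedure of that symbol. It runs $\mathrm{Agree}(\tau)$. Finally, for each $i$ read by $\tau$, it runs $\mathrm{Agree}(\tau')$ for a random $\tau'\in\mathcal T_i$. Property (i) and the resource bounds are immediate.

Given a word, let $a_\tau$ be the decodings of its inner words. Put $\hat z_i=a_{\tau_i}$, choosing $\hat z_i$ arbitrarily if $a_{\tau_i}=\bot$. We claim that

$$a_\tau\ne\hat z|_\tau\quad\Longrightarrow\quad\mathrm{Agree}(\tau)\text{ rejects with probability at least }\rho'/4.\tag{4.2}$$

This is clear if $a_\tau$ or one of the relevant $a_{\tau_i}$ is $\bot$. Otherwise the decodings disagree on some symbol $i$. With probability at least $1/4$ they prescribe different bits at the chosen position. In that event, either the comparison fails or one of the two bits disagrees with the decoding of its own inner word. This proves (4.2).

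Decode the whole word to the outer decoding $a$ of $\hat z$. Consider a symbol in the inner word of $\tau$, and suppose that $a=\bot$ or that the symbol differs from the new encoding of $a$. There are three cases.

* If $a_\tau\ne\hat z|_\tau$, apply (4.2).
* If $a=\bot$ or $\hat z|_\tau\ne E(a)|_\tau$, then for some $i$ read by $\tau$, a fraction at least $\rho$ of the tests $\tau'\in\mathcal T_i$ rejects $\hat z$. Each of them has $a_{\tau'}\ne\hat z|_{\tau'}$, since $S_{\tau'}$ contains only accepted tuples. By (4.2), the third part rejects with probability at least $\rho\rho'/4$.
* Otherwise $a_\tau=E(a)|_\tau$, and the inner procedure of the symbol rejects with probability at least $\rho'$.

This proves (ii). □

**Lemma 4.4** The set of inputs accepted by a circuit has a $(q,\rho)$-checkable encoding with one-bit symbols that can be constructed in polynomial time.

**Proof** Let the circuit have size $s$, which we may take large by padding. Start with Lemma 4.1, and compose twice with inner encodings from Lemma 4.1. The result has $O(\log s)$ coins and width $(\log\log\log s)^{O(1)}$.

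Compose once more, with inner encodings from Lemma 4.2. Here $k=(\log\log\log s)^{O(1)}$, so $2^k=O(\log s)$. These inner encodings therefore have polynomial size and use $O(\log s)$ coins. □

We now pass from tests to equations. From here on, $c$ and $C$ denote positive absolute constants whose values may change.

Take the encoding of Lemma 4.4 for a circuit with accepted set $S$, and let $N_0$ be the number of its bits. If $|S|\le1$, then for each $i$ there is a value $\sigma_i\in\{0,1\}$ such that

$$\text{every word with }z_i=\sigma_i\text{ is rejected by at least a fraction }\rho\text{ of }\mathcal T_i.\tag{4.3}$$

For $S=\{a\}$ take $\sigma_i=1-E(a)_i$, and for $S=\emptyset$ take either value. The construction does not need to know the $\sigma_i$.

We first balance the number of times each bit is read. Let $\mu_{ij}$ be the fraction of the tests in $\mathcal T_i$ that read bit $j$. The row sums of the matrix $\mu$ are at most $q$. By the Neumann series, the row vector $\pi=(1,\dots,1)(I-\mu/(2q))^{-1}$ satisfies $1\le\pi_i\le2N_0$ and $\pi\mu\le2q\pi$. So the integers $p_i=\lceil\pi_i\rceil$ are computable in polynomial time and satisfy

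$$\sum_ip_i\mu_{ij}\le4q\,p_j\qquad\text{for all }j.\tag{4.4}$$

For each $i$ and each entry of $\mathcal T_i$, create $p_i$ *blocks*, said to be *owned* by $i$. Let $B$ be the total number of blocks. For a block $\beta$ owned by $i$, let $I_\beta\ni i$ be the set of bits that its test reads, and let $A_\beta\subseteq\{0,1\}^{I_\beta}$ be the set of accepted patterns. The block has its own real variables

$$y_b\ \ (b\in A_\beta),\qquad v_j,\ w_j^0,\ w_j^1\ \ (j\in I_\beta),$$

and its own system $G_\beta=0$, consisting of

$$y_b^2-y_b=0,\qquad y_by_{b'}=0\ \ (b\ne b'),\qquad\sum_by_b-1=0,\tag{4.5}$$

$$v_j-\sum_bb_jy_b=0,\qquad w_j^\sigma-\sum_{b:\,b_i=\sigma}b_jy_b=0\quad(\sigma=0,1).\tag{4.6}$$

The intended meaning is that $y$ indicates the pattern read, $v_j$ is bit $j$, and $w_j^\sigma$ is bit $j$ multiplied by the indicator that bit $i$ equals $\sigma$.

Let $\xi\in\mathbf R^N$ collect all variables, and let $G=(G_\beta)$. Partition the variables into classes as follows. All variables $v_j$ with the same $j$ form a class. All variables $w_j^\sigma$ with the same $j$, the same $\sigma$ and the same owner form a class. Each $y_b$ is a class by itself. Let $\Pi$ be the orthogonal projection that averages over each class, and define

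$$\Phi(\xi)=\big(G(\xi),\ \xi-\Pi\xi\big)\in\mathbf R^{N'}.\tag{4.7}$$

This is a quadratic map with rational coefficients, and $B\le N\le N'\le CB$.

**Lemma 4.5** If $|S|\le1$, then

$$c\|h\|\le\|\Phi'(\xi)h\|\le C\|h\|\qquad\text{for all }\xi\in[-2,2]^N,\ h\in\mathbf R^N.\tag{4.8}$$

**Proof** The matrix $G'(\xi)$ is block diagonal, and its blocks have bounded size and bounded entries. This gives the upper bound.

For the lower bound, suppose first that $h=\Pi h$. Let $V_j$ be its common value on the class of $v_j$, and let $W_{ij}^\sigma$ be its common value on the class of $w_j^\sigma$ with owner $i$. In a given block $\beta$, let $Y_b$ be its component for $y_b$. Put $r_\beta=\|G_\beta'(\xi)h_\beta\|$, where $h_\beta$ is the part of $h$ in that block. The symbol $O(r_\beta)$ denotes a quantity of norm at most $Cr_\beta$.

*Step 1: in each block, $h$ is close to a multiple of the difference of two accepted patterns.* By (4.5),

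$$|(2y_b-1)Y_b|\le r_\beta,\qquad|y_bY_{b'}+y_{b'}Y_b|\le r_\beta\ \ (b\ne b'),\qquad\Big|\sum_bY_b\Big|\le r_\beta.$$

If $|Y_b|>2r_\beta$, the first inequality gives $y_b>1/4$. Two such components of the same sign would then violate the second inequality. Hence at most two components of $Y$ exceed $2r_\beta$ in absolute value.

If $|A_\beta|\le1$, the linear equations give $h_\beta=O(r_\beta)$. Otherwise let $b\ne b'$ index the two components of largest absolute value. The third inequality gives $Y=\theta(e_b-e_{b'})+O(r_\beta)$ for a real number $\theta$, where $e_b$ is a coordinate vector. If $i$ is the owner, (4.6) then gives, for $j\in I_\beta$,

$$V_j=\theta(b_j-b_j')+O(r_\beta),\qquad W_{ij}^\sigma=\theta\big(b_j1_{\{b_i=\sigma\}}-b_j'1_{\{b_i'=\sigma\}}\big)+O(r_\beta).\tag{4.9}$$

Since $b\neq b'$, we have $|\theta|\le\max_{j\in I_\beta}|V_j|+Cr_\beta$. In all cases, therefore,

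$$\|h_\beta\|^2\le C\Big(r_\beta^2+\sum_{j\in I_\beta}V_j^2\Big).\tag{4.10}$$

*Step 2: the blocks owned by $i$ control $V_i$.* Fix $i$, and define a word $z$ from the direction $h$. Put $z_i=\sigma_i$. For $j\ne i$ read by some test of $\mathcal T_i$, put $z_j=1$ exactly when $|W_{ij}^{\sigma_i}|>|V_i|/2$. Set the remaining bits to 0.

Let $\beta$ be owned by $i$, and suppose that $|V_i|>Kr_\beta$, where $K$ is a sufficiently large absolute constant. Then $|A_\beta|\ge2$, and (4.9) with $j=i$ forces $b_i\ne b_i'$. After exchanging $b$ and $b'$ and changing the sign of $\theta$ if necessary, we have $b_i=\sigma_i$. Now (4.9) gives

$$|\theta|=|V_i|+O(r_\beta),\qquad|W_{ij}^{\sigma_i}|=|V_i|\,b_j+O(r_\beta)\quad(j\in I_\beta).$$

For large $K$, the last error is smaller than $|V_i|/2$. So $z$ coincides with $b$ on $I_\beta$, and the test of $\beta$ accepts $z$.

The word $z$ does not depend on $\beta$. By (4.3), at least $\rho\,2^rp_i$ of the blocks owned by $i$ reject it, and each of these must have $r_\beta\ge|V_i|/K$. Summing over $i$ gives

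$$2^r\sum_ip_iV_i^2\le\frac{K^2}\rho\sum_\beta r_\beta^2.\tag{4.11}$$

*Step 3: summation.* By (4.4), bit $j$ is read by at most $4q\,2^rp_j$ blocks. Summing (4.10) and using (4.11), we obtain $\|h\|\le C\|G'(\xi)h\|$ whenever $h=\Pi h$. For a general $h$, it follows that

$$\|h\|\le C\|G'(\xi)\Pi h\|+\|h-\Pi h\|\le C\|G'(\xi)h\|+C\|h-\Pi h\|\le C\|\Phi'(\xi)h\|.\qquad\square$$

**Lemma 4.6** If $|S|=1$, then $\Phi$ has a zero in $\{0,1\}^N$. If $S=\emptyset$, then $\|\Phi(\xi)\|\ge c\sqrt B$ on $[-2,2]^N$.

**Proof** If $S=\{a\}$, give the variables their intended values for the word $E(a)$. They satisfy (4.5) and (4.6), and they are constant on classes.

Let $S=\emptyset$ and $\xi\in[-2,2]^N$. The point $\bar\xi=\Pi\xi$ lies in the same cube, and

$$\|G(\bar\xi)\|\le\|G(\xi)\|+C\|\xi-\bar\xi\|\le C\|\Phi(\xi)\|.$$

Form a word $z$ by rounding the common values $v_j$ in $\bar\xi$ to $\{0,1\}$.

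Suppose that $\|G_\beta(\bar\xi)\|\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. By (4.5), each $y_b$ is within $2\varepsilon_0$ of 0 or 1, and exactly one is near 1. For that pattern $b$, (4.6) gives $|v_j-b_j|<1/2$ on $I_\beta$. So the test of $\beta$ accepts $z$.

Every word decodes to $\bot$, so at least $\rho B$ blocks reject $z$. Hence $\|G(\bar\xi)\|\ge\varepsilon_0\sqrt{\rho B}$. □

**Theorem 4.1** There are absolute rational constants $\kappa_0$ and $c_0>0$, and a deterministic polynomial-time algorithm, with the following property. From a Boolean circuit the algorithm computes a polynomial $\Psi$ of degree at most three in $n$ variables, with rational coefficients, such that $F=\nabla\Psi$ and $\Omega=[-1,1]^n$ satisfy:

(a) if the circuit accepts at most one input, Assumption 1 holds with $\kappa=\kappa_0$;

(b) if it accepts exactly one input, $F$ has a zero in $[0,1/2]^n$;

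(c) if it accepts no input, $\|F(x)\|\ge c_0\sqrt n$ for all $x\in\Omega$.

**Proof** It remains to turn the overdetermined system $\Phi=0$ into a square one. Let

$$\mathcal L(\xi,\zeta)=\zeta^T\Phi(\xi)-\tfrac12\|\zeta\|^2,\qquad(\xi,\zeta)\in[-2,2]^N\times[-\omega,\omega]^{N'},$$

where $\omega>0$ is a small absolute rational constant. With $J=\Phi'(\xi)$ and $R=\sum_e\zeta_e\nabla^2\Phi_e$, we have

$$\nabla\mathcal L=\begin{pmatrix}J^T\zeta\\ \Phi(\xi)-\zeta\end{pmatrix},\qquad\nabla^2\mathcal L=\begin{pmatrix}R&J^T\\ J&-I\end{pmatrix}.$$

Only the equations (4.5) contribute to $R$. Thus $R$ is block diagonal, and $\|R\|\le C\omega$. In particular $\|\nabla^2\mathcal L\|\le C$.

Let $|S|\le1$. By (4.8), we can choose $\omega$ so that all eigenvalues of $J^TJ+R$ are at least an absolute constant $c>0$. If $\nabla^2\mathcal L$ maps $(h,h')$ to $(a,a')$, then

$$(J^TJ+R)h=a+J^Ta',\qquad h'=Jh-a'.$$

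Hence $\nabla^2\mathcal L$ is invertible and $\|(\nabla^2\mathcal L)^{-1}\|\le C$.

Put $n=N+N'$ and $\Psi(x',x'')=K_0\,\mathcal L(2x',\omega x'')$, where $K_0$ is a positive integer. The change of variables alters singular values by bounded factors. So (a) holds for suitable absolute constants $K_0$ and $\kappa_0$.

If $\xi_*$ is the zero from Lemma 4.6, then $F(\xi_*/2,0)=0$, which proves (b).

If $S=\emptyset$, the same lemma gives

$$\|F(x)\|\ge\omega\,\|\Phi(2x')-\omega x''\|\ge\omega\big(c\sqrt B-\omega\sqrt{N'}\big).$$

Since $N'\le n\le CB$, this proves (c), provided that $\omega$ was chosen small enough. □

**Theorem 4.2** Consider square systems with rational coefficients on $\Omega=[-1,1]^n$ that satisfy Assumption 1 with $\kappa=\kappa_0$, have a symmetric Jacobian, and have a solution $x_*\in[-1/2,1/2]^n$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for every such system and with probability at least $1/2$, a point $x\in\Omega$ with

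$$\|F(x)\|<c_0\sqrt n.\tag{4.12}$$

The same holds with (4.12) replaced by $\|x-x_*\|<c_0\sqrt n/\kappa_0$.

**Proof** Suppose that such an algorithm exists. Given a Boolean formula, apply isolation and then Theorem 4.1. Run the algorithm on the resulting system up to its polynomial time bound, and accept if it returns a point of $\Omega$ that satisfies (4.12).

By (c), an unsatisfiable formula is never accepted. By (a) and (b), a satisfiable formula is accepted with at least inverse polynomial probability. Polynomially many repetitions put satisfiability in RP. The last assertion follows from (3.1). □

The centre of the cube already satisfies $\|F(0)\|\le\kappa_0\sqrt n/2$. It is therefore hard even to reduce the initial residual by a certain constant factor.

For square quadratic systems on a box, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the supremum of the condition numbers that permit polynomial-time solution thus lies in $[5,\kappa_0]$. We have not determined it. The constant $\kappa_0$ from the proof is very large, and Theorem 3.3 shows that 5 is sharp only for deterministic evaluation counts on overdetermined systems.

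## References

[1] SUN D M, ZHU D T. An affine-scaling trust-region method with interior backtracking technique for bound-constrained nonlinear equations[J]. Journal of Shanghai Normal University (Natural Sciences), 2007, (6): 1–7.

[2] BELLAVIA S, MACCONI M, MORINI B. An affine scaling trust-region approach to bound-constrained nonlinear systems[J]. Applied Numerical Mathematics, 2003, 44: 257–280.

[3] COLEMAN T F, LI Y. An interior trust region approach for nonlinear minimization subject to bounds[J]. SIAM Journal on Optimization, 1996, 6: 418–445.

[4] ZHU D T. An affine scaling trust-region algorithm with interior backtracking technique for solving bound-constrained nonlinear systems[J]. Journal of Computational and Applied Mathematics, 2005, 184: 343–361.

[5] KANZOW C, KLUG A. An interior-point affine-scaling trust-region method for semismooth equations with box constraints[J]. Computational Optimization and Applications, 2007, 37: 329–353.

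[6] AHMADI A A, ZHANG J. Complexity aspects of local minima and related notions[J]. Advances in Mathematics, 2022, 397: 108119.

[7] AHMADI A A, HALL G. On approximate computation of critical points. arXiv:2601.21917, 2026.

[8] SU H, ZHANG L, ZHAO J. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.

[9] DVIJOTHAM K, LOW S, CHERTKOV M. Solving the power flow equations: a monotone operator approach. Preprint, 2015.

[10] ZHANG R Y, SOJOUDI S, LAVAEI J. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery[J]. Journal of Machine Learning Research, 2019, 20(114).

[11] GUR T, RAMNARAYAN G, ROTHBLUM R D. Relaxed locally correctable codes[J]. Theory of Computing, 2020, 16(18).

[12] CHIESA A, GUR T, SHINKAR I. Relaxed locally correctable codes with nearly-linear block length and constant query complexity[J]. SIAM Journal on Computing, 2022, 51(6).

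[13] ARORA S, LUND C, MOTWANI R, SUDAN M, SZEGEDY M. Proof verification and the hardness of approximation problems[J]. Journal of the ACM, 1998, 45: 501–555.

[14] BEN-SASSON E, GOLDREICH O, HARSHA P, SUDAN M, VADHAN S. Robust PCPs of proximity, shorter PCPs, and applications to coding[J]. SIAM Journal on Computing, 2006, 36: 889–974.

[15] BEN-SASSON E, SUDAN M. Short PCPs with polylog query complexity[J]. SIAM Journal on Computing, 2008, 38: 551–607.

[16] BELLARE M, GOLDREICH O, SUDAN M. Free bits, PCPs, and nonapproximability: towards tight results[J]. SIAM Journal on Computing, 1998, 27: 804–915.

[17] POLYAK B T. Minimization of unsmooth functionals[J]. USSR Computational Mathematics and Mathematical Physics, 1969, 9(3): 14–29.

[18] BASS H, CONNELL E H, WRIGHT D. The Jacobian conjecture: reduction of degree and formal expansion of the inverse[J]. Bulletin of the American Mathematical Society, 1982, 7: 287–330.

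[19] BELLARE M, COPPERSMITH D, HÅSTAD J, KIWI M, SUDAN M. Linearity testing in characteristic two[J]. IEEE Transactions on Information Theory, 1996, 42: 1781–1795.

[20] VALIANT L G, VAZIRANI V V. NP is as easy as detecting unique solutions[J]. Theoretical Computer Science, 1986, 47: 85–93.
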